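# Shortening Robust Sequences in Networked Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust sequence networked submodular maximization (RoseNets), an adversary removes $\tau$ of $k$ selected elements, and the rest earn a submodular function of the edges they induce. This paper asks how the robust optimum depends on $k$. Without removals, a fraction $p$ of a long sequence can retain about a fraction $p^2$ of its value. We prove that this law survives removals at the price of $o(\tau^2)$ extra elements, for every network and every monotone submodular utility. The exponent 2 is optimal. At every length $\tau<k\le\tau^{2-\varepsilon}$, one additional element can multiply the robust optimum by a power of $\tau$, even for a coverage utility. The upper bound rests on an extension of the Ruzsa–Szemerédi theorem to submodular functions. We also bound the height of such jumps, and show that for the utilities used in the RoseNets paper they vanish once $k\gg\tau\log\tau$.

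## 1 Introduction

A set function $h$ is submodular if $h(A\cup\{e\})-h(A)\ge h(B\cup\{e\})-h(B)$ whenever $A\subseteq B$ and $e\notin B$. For monotone $h$, this makes the budget a benign parameter: cutting it by one percent costs at most one percent of the optimum.

Tschiatschek, Singla, and Krause (2017) carried submodularity over to sequences by placing the elements in a directed graph and evaluating $h$ on the edges that a sequence induces. The budget remains benign. Keeping each element with probability $p$ keeps each edge with probability at least $p^2$, and so retains a fraction $p^2$ of the value in expectation.

Shi et al. (2023) introduced the robust version, RoseNets, in which an adversary removes $\tau$ of the $k$ selected elements. Here one element can be decisive. On $\tau+1$ disjoint edges of weight one, the robust optimum is 1 at length $2\tau+2$ and 0 at length $2\tau+1$. We call a sudden rise of the optimum a *cliff*, and ask:

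> How long must a robust sequence be before it can be shortened at proportionate cost?

By a theorem of Erdős and Gallai (1961), a rise from zero cannot occur after length $2\tau+2$. One might therefore expect the answer to be linear in $\tau$. It is almost quadratic. The paper makes three contributions.

1. We show that every robust sequence can be shortened according to the $p^2$ law with $o(\tau^2)$ extra elements. The proof uses a Ruzsa–Szemerédi theorem for arbitrary monotone submodular functions.
2. We construct cliffs of polynomial height at every length $\tau<k\le\tau^{2-\varepsilon}$.
3. We show that cliffs have height $O(1+\tau/\sqrt k)$ for $k\ge3\tau+3$. For utilities that are sums over vertices, they vanish once $k\gg\tau\log\tau$.

## 2 Related Works

Maximization of a submodular set function against removals was studied by Orlin, Schulz, and Udwani (2018) and Bogunovic et al. (2017), and extended to sequence functions by Sallam et al. (2020). The networked model was extended to general graphs by Mitrovic et al. (2018) and made robust by Shi et al. (2023). These works compare an algorithm with the optimum at a given length. We compare optima at different lengths, and use none of their guarantees.

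The closest result we know is that of Erdős and Gallai (1961). A graph with no vertex cover of size $\tau$ has a subgraph on at most $2\tau+2$ vertices with the same property. This preserves positivity of the robust value, but not its size. Theorem 3 is a quantitative form of it. Koana, Nichterlein, and Wünsche (2022) give kernels for the unweighted count of surviving edges, of a size that grows with that count.

Ruzsa and Szemerédi (1978) proved that an $n$-vertex graph which is a union of $n$ induced matchings has $o(n^2)$ edges. Lemma 3 extends this, in an ordered form like that of Behnezhad and Ghafari (2024). Our cliffs are built from the nearly complete graphs of Alon, Moitra, and Sudakov (2012). We take tensor powers of these, a device that Pratt (2025) applies to such graphs for another purpose.

Lemmas 1 and 2 are standard in substance. The first is the tight-set argument of Edmonds (1970). The second iterates the weak regularity lemma of Frieze and Kannan (1999), in the manner of Alon et al. (2000) and Lovász and Szegedy (2007).

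## 3 System Model and Problem Definition

Let $G=(V,E)$ be a directed graph, possibly with self-loops. Let $h:2^E\to\mathbb R_{\ge0}$ be monotone and submodular. All such functions below vanish on the empty set. For a sequence $\sigma$ of distinct elements, let $E(\sigma)$ be the set of edges $(\sigma_i,\sigma_j)\in E$ with $i\le j$. Put

$$f(\sigma)=h(E(\sigma)),\qquad g_\tau(\sigma)=\min_{|Z|\le\tau}f(\sigma-Z),\qquad \mathrm{OPT}_\tau(k)=\max_{|\sigma|\le k}g_\tau(\sigma).$$

**Definition 1.** Given $\sigma$, $\tau$ and a length $k'$, the *shortening problem* asks for a subsequence $\sigma'$ of length at most $k'$ that maximizes $g_\tau(\sigma')$.

We call $h$ a *coverage* utility if each edge covers a set of topics and $h$ counts the topics covered. We call $h$ *separable* if $h=\sum_v h_v$, where $h_v$ is monotone submodular and depends only on the edges incident with $v$. The two utilities used by Shi et al., the total weight and $\sum_j[1-\prod_i(1-w_{ij})]$, are separable.

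We write $h(A\mid B)=h(A\cup B)-h(B)$. This is monotone and subadditive in $A$ and non-increasing in $B$. It obeys the chain rule
$$h(A\cup A'\mid B)=h(A\mid B)+h(A'\mid A\cup B).$$

When $\sigma$ is fixed, we discard the elements outside $\sigma$ and the edges outside $E(\sigma)$. A subsequence is then a set $S\subseteq V$, and it induces the set $E[S]$ of edges with all ends in $S$. We write $E(X,Y)$ for the edges between $X$ and $Y$, in either direction. For a vector $x$ on the edges, $x(A)=\sum_{e\in A}x_e$. The *load* of a vertex is the total of $x$ over its incident edges.

## 4 Shortening Procedure and Theoretical Results

Plain sampling fails under removals, because dropping an important element gives the adversary a free removal. Some elements must be exempt from sampling, and the task is to exempt few.

### 4.1 Shortening Procedure

Fix $\varepsilon\in(0,1)$. Choose $\delta\in(0,1)$ with $\delta\ln(e/\delta)\le\varepsilon^6/2$, so that $\delta\le\varepsilon^6$. Let $n=\max\{\lceil2\tau/\varepsilon\rceil,n_1\}$, where $n_1$ is sufficiently large in terms of $\varepsilon$.

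We may assume $g_\tau(\sigma)>0$. Scale $h$ so that $g_\tau(\sigma)=1$, and replace $h$ by the submodular function $\min\{h,1\}$. Then
$$f(V\setminus Z)=1\quad\text{whenever }|Z|\le\tau. \tag{1}$$

> **Procedure 1: Shortening with rate $p$**
>
> 1. Apply Lemma 1 below with $A=E$, $X=V$, $r=2$ and $\lambda=2/n$. Call the resulting vertex set $H$ and edge set $T_0$. Add isolated dummy vertices so that $|H|=n$. The members of $H$ are *hubs*.
> 2. Set $L=V\setminus H$. While some $F\subseteq H$ and $P\subseteq L$ violate (a) or (b), delete $P$ from $L$.
>    - (a) If $|P|\le\varepsilon^4n$, then $h(E(F,P)\mid E(F,L\setminus P))\le\varepsilon$.
>    - (b) If $|P|\le n/\varepsilon^2$, then some $D\subseteq F$ with $|D|\le\delta n$ has $h(E(F\setminus D,P)\mid E(F,L\setminus P))\le\varepsilon$.
> 3. Form $R$ by keeping each element of $L$ independently with probability $p$. Return $S=(V\setminus L)\cup R$, without the dummies.

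Condition (a) says that a small part of $L$ is never important, whichever hubs survive. Condition (b) says that a much larger part can be important only through a few hubs. An adversary who removes many elements of $L$ could have removed those hubs instead. The procedure is an existence argument, and we make no claim about its running time.

### 4.2 Theoretical Results

**Theorem 1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For all $G,h,\tau$ and $p\in[0,1]$, every sequence $\sigma$ has a subsequence $\sigma'$ with*
$$|\sigma'|\le p|\sigma|+\varepsilon\tau^2+C_\varepsilon\qquad\text{and}\qquad g_\tau(\sigma')\ge(p^2-\varepsilon)\,g_\tau(\sigma).$$

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $\tau$ and all $\tau<k\le\tau^{2-\varepsilon}$, some instance has $\mathrm{OPT}_\tau(k)>0$ and*
$$\mathrm{OPT}_\tau(k)\ge\tau^{c}\,\mathrm{OPT}_\tau(k-1).$$
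*It has a coverage utility, and its graph is acyclic apart from self-loops.*

**Theorem 3.** *For every instance and every $k>2\tau+2$,*
$$\mathrm{OPT}_\tau(k)\le\Big(3+\frac{\tau+1}{\sqrt{k-2\tau-2}}\Big)\mathrm{OPT}_\tau(k-1).$$

**Theorem 4.** *If $h$ is separable, then for every $k\ge1$,*
$$\mathrm{OPT}_\tau(k-1)\ge\Big(1-\frac{9(\tau+1)\log_2(2\tau+2)}{k}\Big)\mathrm{OPT}_\tau(k).$$

To compare the first two theorems, let $k\to\infty$ with $\tau^2=O(k)$. Taking $p=(k'-\varepsilon\tau^2-C_\varepsilon)/k$ in Theorem 1, when this is nonnegative, gives
$$\mathrm{OPT}_\tau(k')\ge\big((k'/k)^2-o(1)\big)\,\mathrm{OPT}_\tau(k)\qquad\text{for all }k'\le k.$$
In this range, one more element gains a factor $1+o(1)$, and doubling the length gains a factor of at most $4+o(1)$. Counting edges in a transitive tournament shows that $p^2$ is the best possible factor. Theorem 2 shows that the term $\varepsilon\tau^2$ cannot be replaced by any smaller power of $\tau$.

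The quadratic scale is caused by the network. If all edges are self-loops, which is the case of set functions, Step 2 deletes nothing. The proof then gives an overhead of $O_\varepsilon(\tau+1)$.

Theorem 1 relies on three lemmas. They are proved in the appendices, along with Theorems 2–4.

**Lemma 1.** *Let $h\le1$, $A\subseteq E$, $X\subseteq V$ and $\lambda>0$. Suppose each edge of $A$ has at most $r$ ends in $X$. There are $P\subseteq X$ with $|P|\le r/\lambda$, and $T\subseteq A$ containing every edge of $A$ that avoids $P$, with the following property. For every $B\subseteq E$, some $x\ge0$ supported on $T$ has load at most $\lambda$ at each vertex of $X$ and satisfies*
$$x(T)=h(T\mid B),\qquad x(K)\le h(K\mid B)\quad\text{for all }K\subseteq E.$$

We call $x$ a *certificate for $T$ given $B$*.

For a function $a:H\times[N]\to[0,1]$ and a partition $\mathcal P$ of $H$, let $a_{\mathcal P}(u,i)$ be the average of $a(\cdot,i)$ over the part containing $u$. Expectations of such functions are over uniform $(u,i)$.

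**Lemma 2.** *For every $\theta>0$ and $\eta:\mathbb N\to(0,1]$ there is $M^*$ with the following property. For every $a$ there are $M\le M^*$ and partitions $\mathcal P,\mathcal Q$ of $H$ such that $|\mathcal P|\le M$, $\mathbb E|a_{\mathcal P}-a_{\mathcal Q}|\le\theta$, and*
$$\big|\mathbb E[(a-a_{\mathcal Q})(u,i)\,\alpha(u)\beta(i)]\big|\le\eta(M)$$
*for all $[0,1]$-valued functions $\alpha,\beta$.*

**Lemma 3 (submodular Ruzsa–Szemerédi theorem).** *For every $\delta\in(0,1)$ there is $n_0$ with the following property. Let $|H|=n\ge n_0$ and $N\ge\delta n$. Let $h\le1$ be monotone submodular on $H\times[N]$, and let $F_1,\dots,F_N\subseteq H$. Then there are $i$ and $D\subseteq F_i$ with $|D|\le\delta n$ and*
$$h\big((F_i\setminus D)\times\{i\}\ \big|\ F_i\times\{i+1,\dots,N\}\big)\le\delta .$$

To recover the classical theorem, take a bipartite graph between $[N]$ and $n$ topics, partitioned into induced matchings indexed by $H$. Let $F_i$ consist of the matchings that touch $i$. Let $(u,i)$ cover the partner of $i$ in $u$, if there is one, and let $h$ be the fraction of topics covered. The marginal in Lemma 3 equals $|F_i\setminus D|/n$. So among any $\delta n$ or more vertices $i$, one has degree at most $2\delta n$.

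### 4.3 Proof of Theorem 1

We analyze Procedure 1. The dummy vertices affect no value, so we keep them until the end.

**Few elements are exempt.** A violating set $P$ is nonempty, so Step 2 terminates. Consider the violations of one of the two conditions. List them in order as $(F_1,P_1),\dots,(F_N,P_N)$, and put $P_{>i}=\bigcup_{j>i}P_j$. When $P_i$ is deleted, $P_{>i}\subseteq L\setminus P_i$.

For condition (a), this implies
$$\varepsilon<\sum_{u\in H}h\big(E(u,P_i)\mid E(u,P_{>i})\big)\quad\text{for each }i.$$
For each $u$, the sum over $i$ telescopes to at most 1. Hence $N\le n/\varepsilon$, and these violations delete at most $\varepsilon^3n^2$ elements.

For condition (b), suppose $N\ge\delta n$. Apply Lemma 3 to the monotone submodular function $Y\mapsto h\big(\bigcup_{(u,i)\in Y}E(u,P_i)\big)$. It yields $i$ and $D\subseteq F_i$ with $|D|\le\delta n$ and
$$h\big(E(F_i\setminus D,P_i)\mid E(F_i,P_{>i})\big)\le\delta\le\varepsilon .$$
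Then $(F_i,P_i)$ was not a violation. So $N<\delta n$, and these violations delete at most $\delta n^2/\varepsilon^2\le\varepsilon^3n^2$ elements. Altogether,
$$|V\setminus L|\le n+2\varepsilon^3n^2\le3\varepsilon^3n^2\le27\varepsilon\tau^2+3n_1^2. \tag{2}$$

**Certificates.** For each $D\subseteq H$ with $|D|\le\delta n$, apply Lemma 1 with $A=E(D,L)$, $X=L$, $r=1$ and $\lambda=1/(\varepsilon^4n)$. By (a), the resulting edge set $T_1(D)$ satisfies
$$h\big(E(D,L)\mid T_1(D)\big)\le\varepsilon. \tag{3}$$

For each $F\subseteq H$, apply Lemma 1 with $A=E(F,L)$, $X=L$, $r=1$ and $\lambda=\varepsilon^2/n$. By (b), the resulting edge set $T_2(F)$ satisfies
$$h\big(E(F\setminus D_F,L)\mid T_2(F)\big)\le\varepsilon \tag{4}$$
for some $D_F\subseteq F$ with $|D_F|\le\delta n$.

Before sampling, fix the following certificates:

- $x_0$ for $T_0$ given $\emptyset$;
- $x_1^D$ for $T_1(D)$ given $T_0$, for each $D$ as above;
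- $x_2^{F,D}$ for $T_2(F)$ given $T_0\cup T_1(D)$, for each $F$ and each $D\in\{\emptyset,D_F\}$.

**Sampling.** Let $x$ be one of these vectors, with load bound $\lambda$. The mean of $x(E[S])$ is at least $p^2x(E)$. Changing the decision on one element of $L$ changes $x(E[S])$ by at most its load. The squares of these loads sum to at most $2\lambda$. The bounded differences inequality (McDiarmid 1989) shows that
$$x(E[S])\ge p^2x(E)-\varepsilon \tag{5}$$
fails with probability at most $e^{-\varepsilon^2/\lambda}$. The probability that (5) fails for some certificate is therefore at most
$$e^{-\varepsilon^2n/2}+(e/\delta)^{\delta n}e^{-\varepsilon^6n}+2^{n+1}e^{-n}<\tfrac12 .$$
A binomial variable is at most the ceiling of its mean with probability at least $1/2$ (Kaas and Buhrman 1980). So we can fix an outcome with $|R|\le p|\sigma|+1$ in which (5) holds for every certificate.

**Removals.** Let $Z\subseteq S$ with $|Z|\le\tau$. Put $F=H\setminus Z$ and $A=E[S\setminus Z]$. We choose a set $D$, and a removal $Z'$ from the original sequence.

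*Case 1: $|Z\cap L|\le\delta n$.* Let $D=D_F$ and $Z'=Z\setminus L$.

*Case 2: $|Z\cap L|>\delta n$.* Let $D=\emptyset$ and $Z'=(Z\setminus L)\cup D_F$.

In both cases $|Z'|\le\tau$. Write $T_1=T_1(D)$, $T_2=T_2(F)$ and $T=T_0\cup T_1\cup T_2$. Let $x_0,x_1,x_2$ be the corresponding certificates. Their totals add up to $h(T)$.

Removing $Z$ costs each certificate at most $\varepsilon$:

- For $x_0$ the cost is at most $2\tau/n$.
- The hub ends of the edges supporting $x_1$ lie in $F$, so only $Z\cap L$ matters. The cost is at most $\delta/\varepsilon^4$ in Case 1, and $x_1=0$ in Case 2.
- For $x_2$, again only $Z\cap L$ matters, and the cost is at most $\tau\varepsilon^2/n$.

The chain rule, submodularity and (5) now give
$$\begin{aligned}
h(A)&\ge h(A\cap T_0)+h(A\cap T_1\mid T_0)+h(A\cap T_2\mid T_0\cup T_1)+h(A\mid T)\\
&\ge x_0(A)+x_1(A)+x_2(A)+h(A\mid T)\\
&\ge p^2h(T)-6\varepsilon+h(A\mid T)\\
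&\ge p^2h(A\cup T)-6\varepsilon .
\end{aligned}$$

It remains to bound $h(A\cup T)$. Take an edge that avoids $Z'$. If it has no end in $L$, it lies in $A$. If it has no end in $H$, it lies in $T_0$. Otherwise it lies in $E(H\setminus Z',L)$. That set has marginal at most $2\varepsilon$ given $T$, by (3) and (4) in Case 1 and by (4) in Case 2. Hence (1) gives
$$1=f(V\setminus Z')\le h(A\cup T)+2\varepsilon .$$

Thus $g_\tau(S)\ge p^2-8\varepsilon$. By (2), $|S|\le p|\sigma|+27\varepsilon\tau^2+3n_1^2+1$. Replacing $\varepsilon$ by $\varepsilon/27$ completes the proof. ∎

## 5 Conclusion

The RoseNets optimum obeys the same $p^2$ shortening law as its non-robust counterpart once $k=\Omega(\tau^2)$, and no smaller power of $\tau$ suffices. Three questions remain open. The constant $C_\varepsilon$ comes from a regularity argument and is very large, and we have not determined the optimal overhead between $\tau^{2-o(1)}$ and $o(\tau^2)$. The greatest height of a cliff lies between the bounds of Theorems 2 and 3. We also do not know whether the logarithm in Theorem 4 is needed.

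## Appendices: Omitted Proofs

### Proof of Lemma 1

Choose $y\in\mathbb R^A_{\ge0}$ coordinatewise maximal subject to $y(K)\le h(K)$ for all $K\subseteq A$ and to loads at most $\lambda$ on $X$. Let $P$ be the set of vertices of $X$ with load exactly $\lambda$. Since $y(A)\le1$, we have $|P|\le r/\lambda$.

Call $K$ *tight* if $y(K)=h(K)$. By submodularity, a union of tight sets is tight. Let $T$ be the largest tight set. By maximality of $y$, it contains every edge of $A$ that avoids $P$.

Given $B$, choose $x\in\mathbb R^T_{\ge0}$ maximal subject to $x\le y$ and $x(K)\le h(K\mid B)$ for all $K\subseteq T$. By monotonicity, the latter inequality extends to all $K\subseteq E$. Let $Y\subseteq T$ be the largest set with $x(Y)=h(Y\mid B)$. Maximality gives $x=y$ on $T\setminus Y$, so
$$x(T)=h(Y\mid B)+y(T)-y(Y)\ge h(Y\mid B)+h(T\mid Y)\ge h(T\mid B).\qquad∎$$

### Proof of Lemma 2

If $\mathcal Q'$ refines $\mathcal Q$, then
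$$\mathbb Ea_{\mathcal Q'}^2-\mathbb Ea_{\mathcal Q}^2=\mathbb E(a_{\mathcal Q'}-a_{\mathcal Q})^2. \tag{6}$$

Suppose $\mathcal Q$ fails the last condition of the lemma with tolerance $\eta$. By bilinearity, it fails for the indicators of some sets $X\subseteq H$ and $Y\subseteq[N]$. Refine $\mathcal Q$ by $X$ to obtain $\mathcal Q'$. The functions $a$ and $a_{\mathcal Q'}$ have the same sum on $X\times Y$. By Cauchy–Schwarz, (6) then exceeds $\eta^2$. So at most $\eta^{-2}$ such refinements reach tolerance $\eta$.

Let $\mathcal P_0$ be the trivial partition and $M_0=1$. Refine $\mathcal P_j$ to a partition $\mathcal P_{j+1}$ with tolerance $\eta(M_j)$. It has at most $M_{j+1}=M_j2^{\lceil\eta(M_j)^{-2}\rceil}$ parts. For some $j\le\lceil\theta^{-2}\rceil$, the increase (6) from $\mathcal P_j$ to $\mathcal P_{j+1}$ is at most $\theta^2$. Take $\mathcal P=\mathcal P_j$, $\mathcal Q=\mathcal P_{j+1}$ and $M=M_j$, and apply Cauchy–Schwarz. ∎

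### Proof of Lemma 3

If some $|F_i|\le\delta n$, take $D=F_i$. So assume that every $F_i$ is larger. Put
$$I_i=\{i+1,\dots,N\},\qquad W_i=F_i\times I_i,\qquad a(u,i)=\mathbf 1[u\in F_i],$$
$$\xi(u,i)=h(\{u\}\times I_{i-1}\mid W_i).$$

We use one observation twice. Let $v_1,\dots,v_{m+1}$ be independent and identically distributed. Let $X(v)$ be a set determined by $v$, and let the set $Y$ depend symmetrically on all the $v_j$. Then
$$\mathbb E\,h\Big(X(v_{m+1})\ \Big|\ Y\cup\bigcup_{j\le m}X(v_j)\Big)\le\frac1{m+1}\,\mathbb E\,h\Big(\bigcup_{j\le m+1}X(v_j)\ \Big|\ Y\Big). \tag{7}$$
Indeed, the $m+1$ leave-one-out marginals have equal expectations, and their sum is at most the joint marginal.

**Constants.** Let $t=\lceil4/\delta^2\rceil$ and $\theta=\delta/(4t)$. As functions of $M$, define
$$\kappa=\frac{\delta}{2Mt},\qquad s=\Big\lceil\frac4{\kappa\theta}\Big\rceil,\qquad q=\lceil4s\delta^{-s}\rceil,\qquad \eta(M)=\frac{\delta^s}{qs}.$$
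Lemma 2 gives $M,\mathcal P,\mathcal Q$ with $M$ bounded in terms of $\delta$. We take $n_0$ large enough that $N\ge q$ for every possible $M$.

**Step 1: $\mathbb E[a_{\mathcal Q}\,\xi]\le\kappa\theta$.** For a tuple $B\in H^s$, also regarded as a set, define
$$\phi_B(u,i)=h(\{u\}\times I_i\mid B\times I_i),\qquad \omega_B(i)=(n/|F_i|)^s\,\mathbf 1[B\subseteq F_i]\le\delta^{-s}.$$
Let $\psi(u,i)$ be the average of $\omega_B(i)\phi_B(u,i)$ over $B\in H^s$. Equivalently, it is the average of $\phi_B(u,i)$ over $B\in F_i^s$. For these tuples $B\times I_i\subseteq W_i$, so
$$\xi(u,i)\le\psi(u,i)+h\big(\{(u,i)\}\mid\{u\}\times I_i\big).$$
The last term sums over $i$ to at most 1, so its mean is at most $1/N\le1/s$.

Apply (7) to uniform samples from $F_i$, with $X(v)=\{v\}\times I_i$ and $Y=\emptyset$. This gives $\mathbb E[a\psi]\le1/s$.

We now replace $a$ by $a_{\mathcal Q}$. Fix $B$. For each $u$, the function $\phi_B(u,\cdot)$ is a difference of two monotone $[0,1]$-valued functions, so its total variation is at most 2. Split $[N]$ into at most $q$ intervals of length at most $2N/q$. On each interval, replace $\phi_B(u,\cdot)$ by its value at the first point. The mean absolute error is at most $4/q$.

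After this replacement, $\omega_B\phi_B$ is a sum of at most $q$ terms $\delta^{-s}\alpha(u)\beta(i)$ with $\alpha,\beta$ valued in $[0,1]$. Hence
$$\big|\mathbb E[(a-a_{\mathcal Q})\,\omega_B\phi_B]\big|\le\delta^{-s}\big(4/q+q\,\eta(M)\big)\le2/s.$$
Averaging over $B$ gives $\mathbb E[a_{\mathcal Q}\psi]\le3/s$. Therefore $\mathbb E[a_{\mathcal Q}\xi]\le4/s\le\kappa\theta$.

**Step 2: choosing $i$ and $D$.** From each part of $\mathcal P$, draw $t$ independent uniform *representatives*. Let $B(u)$ be the set of representatives of the part containing $u$. Define
$$D_i=\{u\in F_i:\ \xi(v,i)>\kappa\text{ for some }v\in B(u)\},$$
$$r_i=\sum_{u\in H}h\big(\{(u,i)\}\ \big|\ (\{u\}\times I_i)\cup(B(u)\times I_{i-1})\big).$$

Choose $i$ uniformly at random. A union bound over the $t$ representatives, followed by Step 1, gives
$$\mathbb E\frac{|D_i|}{n}\le t\,\mathbb E\big[a_{\mathcal P}\mathbf 1[\xi>\kappa]\big]\le t\Big(\theta+\frac{\mathbb E[a_{\mathcal Q}\xi]}{\kappa}\Big)\le2t\theta=\frac\delta2 .$$

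To bound $r_i$, fix a part with representatives $v_1,\dots,v_t$, and let $u=v_{t+1}$ be uniform in that part. Apply (7) with $X(v)=\{(v,i)\}$ and $Y=\{v_1,\dots,v_{t+1}\}\times I_i$. Summed over $i$, the right-hand sides telescope to at most $1/(t+1)$. Weighting the parts by their sizes gives
$$\mathbb E\,r_i\le\frac n{tN}\le\frac\delta4 .$$

Thus $\mathbb E[\,|D_i|/n+2r_i\,]\le\delta$. Fix an outcome with $|D_i|\le\delta n$ and $r_i\le\delta/2$.

**Step 3: the marginal.** Let $X$ be the set of representatives $v$ with $\xi(v,i)\le\kappa$. Then $|X|\le Mt$, and $B(u)\subseteq X$ for every $u\in F_i\setminus D_i$. Therefore
$$\begin{aligned}
h\big((F_i\setminus D_i)\times\{i\}\mid W_i\big)&\le h(X\times I_{i-1}\mid W_i)+\sum_{u\in F_i\setminus D_i}h\big(\{(u,i)\}\mid W_i\cup(X\times I_{i-1})\big)\\
&\le Mt\kappa+r_i\le\delta.\qquad∎
\end{aligned}$$

### Proof of Theorem 2

We use the following form of Theorem 2.6 of Alon, Moitra, and Sudakov (2012).

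> For every $\mu>0$ there are an integer $C\ge2$ and $\nu\in(0,1)$ such that, for all large even $m$, some graph $\Gamma$ on $N=C^m$ vertices has at most $N^{2-\nu}$ non-edges and an edge partition into at most $N^{1+\mu}$ induced matchings.

Take $t=\lceil4/\varepsilon\rceil$ and $\mu=1/t$, and let $U$ be the set of matchings. For a vertex $q$ of $\Gamma$, let $Y_q$ consist of $q$ and its non-neighbors. By Markov's inequality, there is a set $Q$ of $\lfloor N/2\rfloor$ vertices with $|Y_q|\le5N^{1-\nu}$.

For $q\in Q$, choose a set $F_q$ of exactly $\lceil N/2\rceil$ matchings that touch $q$. For $u\in F_q$, let $\pi(u,q)$ be the partner of $q$ in $u$. For large $N$, three properties hold.

- (i) The map $\pi(\cdot,q)$ is injective on $F_q$, since the matchings are edge-disjoint.
- (ii) If $u\in F_q\cap F_{q'}$ and $q'\ne q$, then $\pi(u,q')\in Y_q$, since $u$ is induced.
- (iii) No $u$ lies in every $F_q$, since a matching in $F_q$ touches at most $|Y_q|+1<|Q|$ vertices.

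**The network.** The topics are the $N^t$ elements of $V(\Gamma)^t$. An edge is *full* if it covers all topics. Put $n=|U|^t\le N^{t+1}$. For $\mathbf q\in Q^t$, let $F_{\mathbf q}=\prod_jF_{q_j}$, which has size $s=\lceil N/2\rceil^t$.

Fix an integer $1\le b\le s/2$. The vertices are:

- the $n$ *hubs* $\mathbf u\in U^t$;
- a block $B_{j,q}$ of $n$ *selectors* for each $j\in[t]$ and $q\in Q$;
- $b$ *leaves* for each $\mathbf q\in Q^t$.

The edges are:

- full edges between all of $B_{j,q}$ and all of $B_{j,q'}$, whenever $q\ne q'$;
- full edges between all of $B_{j,q}$ and each hub $\mathbf u$ with $u_j\notin F_q$;
- an edge between each leaf of $\mathbf q$ and each $\mathbf u\in F_{\mathbf q}$, covering the single topic $(\pi(u_j,q_j))_{j\le t}$.

Let $k_0$ be the number of vertices, and put
$$\tau_0=t(|Q|-1)n+(n-s)+b-1 .$$

**Property A: removing at most $\tau_0$ vertices leaves at least $s/2$ topics.** We may assume that no full edge survives. Then, for each $j$, at most one block $B_{j,q}$ has survivors. Since $\tau_0<t(|Q|-1)n+n$, exactly one block $B_{j,q_j}$ does. All $n-s$ hubs outside $F_{\mathbf q}$ must then be removed.

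This leaves at most $b-1$ further removals. So a leaf of $\mathbf q$ survives, together with more than $s/2$ hubs of $F_{\mathbf q}$. By (i), the edges between them cover distinct topics.

**Property B: each vertex lies in a set of size $\tau_0+1$ whose removal leaves at most $5tN^{t-\nu}$ topics.** Let $Z_{\mathbf q}$ consist of the selectors outside $\bigcup_jB_{j,q_j}$, the hubs outside $F_{\mathbf q}$, and the leaves of $\mathbf q$. It has size $\tau_0+1$. Every vertex lies in some $Z_{\mathbf q}$; for hubs this follows from (iii).

An edge avoiding $Z_{\mathbf q}$ joins a hub in $F_{\mathbf q}\cap F_{\mathbf q'}$ to a leaf of some $\mathbf q'\ne\mathbf q$. By (ii), its topic has its $j$th coordinate in $Y_{q_j}$ for some $j$. There are at most $5tN^{t-\nu}$ such topics.

**Reaching every pair $(k,\tau)$.** A *pad* is a new component: either one vertex with a full self-loop, or two vertices joined by a full edge. Adding a pad and raising the removal budget by one preserves Properties A and B.

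If $\tau<k\le2\tau+2$, take just $\tau+1$ pads with $k$ vertices in total. Then $\mathrm{OPT}_\tau(k)>0=\mathrm{OPT}_\tau(k-1)$.

Otherwise, take the largest admissible $N$ with $tN^{t+2}\le\tau/4$, so $N=\Theta(\tau^{1/(t+2)})$. The hubs and selectors together number at most $\tau/4$. Take the largest $b$ with $k_0\le k-\tau$. Then $b\ge1$. Also $b\le k/|Q|^t\le s/2$ for large $\tau$, because
$$|Q|^ts=\Theta\big(\tau^{2-4/(t+2)}\big)\qquad\text{and}\qquad 4/(t+2)<\varepsilon .$$
Since $\tau_0\le\tau/4$,
$$\tau-\tau_0\le k-k_0\le\tau+N^t\le2(\tau-\tau_0).$$
So $\tau-\tau_0$ suitably chosen pads bring the number of vertices to exactly $k$.

Orient all edges along one ordering of the vertices. That ordering induces every edge, so Property A gives $\mathrm{OPT}_\tau(k)\ge s/2\ge N^t/2^{t+1}$.

A shorter sequence omits some vertex $v$. Removing the other $\tau$ members of the set given by Property B shows that $\mathrm{OPT}_\tau(k-1)\le5tN^{t-\nu}$. The theorem follows with $c=\nu/(t+3)$. ∎

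### Proof of Theorem 3

The following setup also serves for Theorem 4. Put $n=\tau+1$, $g=\mathrm{OPT}_\tau(k)$ and $a=\mathrm{OPT}_\tau(k-1)$. We may assume $g>a$. Fix an optimal sequence. Its element set $V$ has size exactly $k$, and $k\ge n$.

Call an $n$-element set $Z$ a *cover* if $f(V\setminus Z)\le a$. Every $v\in V$ lies in a cover, because $g_\tau(V\setminus\{v\})\le a$.

Fix a cover $H$. Choose covers $Z_1,Z_2,\dots$ in rounds until every element has appeared, each time maximizing the size of
$$P_i=Z_i\setminus(H\cup Z_1\cup\dots\cup Z_{i-1}).$$
The sizes $|P_i|$ are non-increasing, and $k=n+\sum_i|P_i|$. Put $F_i=H\setminus Z_i$, $K_0=E[V\setminus H]$ and $K_i=E[V\setminus Z_i]$. Each of $K_0,K_1,\dots$ has value at most $a$, and $E(F_i,P_{>i})\subseteq K_i$.

**Exchange.** Let $D\subseteq F_i$ with $|D|<|P_i|$. Then $Z'=(Z_i\setminus P_i)\cup D$ has at most $\tau$ elements, so $f(V\setminus Z')\ge g$. Every edge of $E[V\setminus Z']\setminus K_i$ has an end in $P_i$ and lies in $K_0\cup E(F_i\setminus D,P_i)$.

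Now let $t=\lceil n/\sqrt{k-2n}\,\rceil$, and suppose for contradiction that $g>(t+2)a$. The sets $D_i=F_i\setminus\bigcup_{j<i}F_j$ are disjoint subsets of $H$. Call round $i$ *surplus* if $|P_i|>|D_i|$. The other rounds add at most $n$ elements in total.

In a surplus round, put $A_i=E(F_i\setminus D_i,P_i)$. The exchange with $D=D_i$ gives
$$h(A_i\mid K_i)\ge g-2a>ta. \tag{8}$$

We first bound the size of such a round. Since $A_i\subseteq K_1\cup\dots\cup K_{i-1}$, we have $h(A_i)\le(i-1)a$. So (8) forces $a>0$ and $i>t+1$. The first $t+1$ rounds are therefore not surplus, and every surplus round has $|P_i|\le n/(t+1)$.

We next count these rounds. We have
$$h(A_i\mid K_i)\le\sum_{u\in F_i\setminus D_i}h\big(E(u,P_i)\mid E(u,P_{>i})\big).$$
An element $u\in D_j$ contributes only when $i>j$. Its contributions telescope to at most $h(E(u,P_{>j}))\le a$. By (8), there are at most $n/t$ surplus rounds.

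Hence $k\le2n+n^2/(t(t+1))<k$, a contradiction. So $g\le(t+2)a$, which proves the theorem. ∎

### Proof of Theorem 4

Keep the covers and the exchange from the previous proof. For an edge set $B$, let $B_i$ consist of its edges that touch $P_i$ and avoid $Z_i\setminus P_i$. We claim that
$$\sum_i h(B_i\mid K_i)\le2h(B). \tag{9}$$

It suffices to check this for each summand $h_v$. A round with $v\in Z_i\setminus P_i$ contributes nothing. At most one round has $v\in P_i$, and it contributes at most $h_v(B)$. A round with $v\notin Z_i$ contributes at most
$$h_v\big(B\cap E(v,P_i)\ \big|\ B\cap E(v,P_{>i})\big),$$
and these terms telescope to at most $h_v(B)$. This proves (9).

Group the rounds by the integer $\ell$ with $2^\ell\le|P_i|<2^{\ell+1}$. There are at most $\log_2(2n)$ groups. Fix one, put $m=n/2^\ell\ge1$, and scan its rounds in order.

In round $i$, let $D$ be the part of $F_i$ outside the sets $F_j$ of the previously marked rounds of this group. Mark round $i$ if $|D|\ge2^\ell$. At most $m$ rounds are marked. Let $B$ be the union of $K_0$ and the sets $K_j$ of the marked rounds, so $h(B)\le2ma$.

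In an unmarked round, $|D|<|P_i|$ and $E(F_i\setminus D,P_i)\subseteq B$. The exchange gives $h(B_i\mid K_i)\ge g-a$. By (9), at most $4ma/(g-a)$ rounds of the group are unmarked. The group therefore adds at most
$$2^{\ell+1}m\Big(1+\frac{4a}{g-a}\Big)\le\frac{8ng}{g-a}$$
elements. Summing over the groups and adding $|H|=n$ gives
$$k\le\frac{9n\log_2(2n)\,g}{g-a},$$
which rearranges to the stated bound. ∎
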